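\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\Al}{\mathsf{A}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bij}{\mathrm{bij}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{es}[theorem]{Example}

\title{A Sharp Exponential Bound for the Permutant Representation of Linear GENEOs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a transitivity assumption, every linear Group Equivariant Non-Expansive Operator (GENEO) between finite perception pairs is a weighted sum of reparameterizations of its input. The weights form a generalized permutant measure of total variation at most $1$. This representation is attractive because the sum is often short. We ask how many terms it may require.
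For operators from a transitive perception pair on $n$ points to itself, and more generally between pairs carrying isomorphic representations, we prove that $20^{n/5}$ terms suffice for each vertex of the polytope of linear GENEOs, and $n\,20^{n/5}$ for every operator. The first bound is attained whenever $5$ divides $n$. Non-invertible reparameterizations are essential: if only bijections are allowed, the worst case is $\bigl((1+o(1))\,n/(e^2\ln n)\bigr)^n$. For arbitrary pairs with domains of sizes $n$ and $m$, we show that $2\binom{m+n-1}{m}$ terms suffice, and we determine the worst case up to a factor exponential in $\min(m,n)$. The proof of the sharp bound combines normal quotients, bounds on the orders of primitive groups, and symmetric designs.
\end{abstract}

\noindent\textbf{Keywords:} Group equivariant non-expansive operator, permutant measure, permutation group, edge-transitive graph

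\medskip
\noindent\textbf{MSC 2020:} 05E18, 15B51, 20B15, 20B25, 68T07

\section{Introduction}

GENEOs describe observers that respect the symmetries of their data and do not amplify perturbations \cite{BFGQ}. Linear GENEOs on finite domains have a concrete description. Bocchi, Botteghi, Brasini, Frosini and Quercioli \cite{BBBFQ} proved that, for a transitive group on $X$, each linear GENEO on $\R^X$ has the form
\[
F(\varphi)=\sum_h \varphi h\ \mu(h),\qquad \sum_h|\mu(h)|\le 1,
\]
where $h$ ranges over the permutations of $X$ and $\mu$ is invariant under conjugation by the group. Conti, Frosini and Quercioli \cite{CFQ} extended this to operators $\R^X\to\R^Y$. They use the generalized permutant measures of Ahmad, Ferri and Frosini \cite{AFF}, for which $h$ ranges over all maps $Y\to X$.

The papers \cite{BBBFQ,AFF,CFQ} all motivate the construction by examples in which the support of $\mu$ is much smaller than the group. Since the measure is not unique, it is natural to ask:
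\begin{quote}
\emph{How small a support can be guaranteed for every linear GENEO?}
\end{quote}
We call the least possible size of the support the \emph{length} of the operator, and we determine its worst-case growth. The answer shows that generalized measures, which were designed for heterogeneous pairs, are a real improvement even when $X=Y$. They lower the worst case from $n^{(1-o(1))n}$ to about $1.82^n$.

\subsection*{Relation to Earlier Results}
To our knowledge, the only general upper bounds available so far are the trivial ones, such as the numbers $n!$ and $n^m$ of maps involved, where $n=|X|$ and $m=|Y|$. The closest lower bound is in \cite{BBBFQ}, where a nontrivial permutant of a $k$-weakly versatile group is shown to have more than $k$ elements. That bound is at most linear in $n$.

Several of our tools are borrowed. The description of equivariant matrices by orbits on pairs is classical. Normal quotients are a standard method for edge-transitive graphs \cite{Pr}, and our induction resembles those used to bound the orders of permutation groups \cite{DM}. The sharp bound relies on a theorem of Mar\'oti \cite{Ma} and on the tables of primitive groups of degree at most $37$, and hence on the classification of finite simple groups. Section~\ref{General} uses the known coupling by exponential clocks (see \cite{AS}), together with a counting argument from the theory of tropical hyperplane arrangements \cite{DS,DJS}.

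\subsection*{Main Contributions}
\begin{itemize}
\item \textbf{Sharp exponential bound.} For identical perception pairs, and more generally for \emph{balanced} ones, each vertex of the polytope of linear GENEOs has length at most $20^{n/5}$, and this value is attained. Every linear GENEO has length at most $n\,20^{n/5}$ (Theorem~\ref{main}).
\item \textbf{The cost of bijections.} For measures supported on permutations, the $n$-th root of the worst-case length is asymptotic to $n/(e^2\ln n)$ (Theorem~\ref{thm:bij}).
\item \textbf{Arbitrary pairs.} The length never exceeds $2\binom{m+n-1}{m}$, and we find the worst case for all $m,n$ up to a factor $2^{O(\min(m,n))}$ (Theorem~\ref{thm:general}).
\end{itemize}

\subsection*{Outline of the Paper}
Section~\ref{Preliminaries} fixes the notation and states the results we quote. Section~\ref{Building} turns the problem into one about edge-transitive bipartite graphs, and Section~\ref{Sharp} proves the sharp bound. Sections~\ref{Bijections} and~\ref{General} treat bijections and arbitrary pairs. Section~\ref{Conclusions} records what remains open.

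\section{Preliminaries}\label{Preliminaries}

\subsection{Linear GENEOs and their length}
Let $X,Y$ be nonempty finite sets, with $n=|X|$ and $m=|Y|$. We consider perception pairs $(\R^X,G)$ and $(\R^Y,K)$, where $G\subseteq\Aut(X)$ and $K\subseteq\Aut(Y)$ are permutation groups, and a homomorphism $T\colon G\to K$. We write $gy$ for $T(g)(y)$. As in \cite{CFQ}, \emph{this action of $G$ on $Y$ is always assumed to be transitive}.

A \textbf{linear GENEO} is a linear map $F\colon\R^X\to\R^Y$ with $F(\varphi g)=F(\varphi)T(g)$ for all $\varphi$ and $g$, whose operator norm for the uniform norms satisfies $\|F\|\le1$. Write $F(\varphi)(y)=\sum_x b_{yx}\varphi(x)$. Equivariance means that $b_{gy,gx}=b_{yx}$. By transitivity, $\|F\|=\sum_x|b_{yx}|$ for every $y$.

The group $G$ acts on the set $X^Y$ of maps $Y\to X$ by $g\cdot h=ghT(g^{-1})$, and $\Orb(h)$ denotes the orbit of $h$. A \textbf{(generalized) permutant measure} is a $G$-invariant signed measure $\mu$ on $X^Y$. It defines the equivariant operator $F_\mu(\varphi)=\sum_h\varphi h\,\mu(h)$, whose matrix is
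\[
b_{yx}=\mu\{h: h(y)=x\}.
\]
Set $\|\mu\|=\sum_h|\mu(h)|$. By \cite[Theorem 5.2]{CFQ}, the linear GENEOs are exactly the operators $F_\mu$ with $\|\mu\|\le1$.

\begin{definition}
The \textbf{length} $\ell(F)$ of a linear GENEO $F$ is the least cardinality of the support of a permutant measure $\mu$ with $F_\mu=F$ and $\|\mu\|\le1$.
\end{definition}

\begin{definition}
The actions of $G$ on $X$ and $Y$ are \textbf{balanced} if every normal subgroup of $G$ has as many orbits on $X$ as on $Y$.
\end{definition}

In this case $m=n$ and $G$ is transitive on $X$. The actions are balanced if $X=Y$ and $T=\id$. More generally, they are balanced if $\R^X$ and $\R^Y$ are isomorphic representations of $G$, because the number of orbits of a subgroup is the dimension of its fixed subspace.

\subsection{Orders of primitive groups}
We write $\Sy_k$ and $\Al_k$ for the symmetric and alternating groups, and refer to \cite{DM} for basic facts on permutation groups. A group of degree $a$ is a \textbf{giant} if it contains $\Al_a$.

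\begin{theorem}[{Mar\'oti \cite[Theorem 1.1 and Corollary 1.2]{Ma}}]\label{maroti}
A primitive group $P$ of degree $a$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\Al_k^r\le P\le\Sy_k\wr\Sy_r$, in the product action on $r$-tuples of $j$-subsets of a $k$-set, with $a=\binom kj^r$;
\item[(ii)] $P$ is $M_{11}$, $M_{12}$, $M_{23}$ or $M_{24}$ in its $4$-transitive action;
\item[(iii)] $|P|<a^{1+\lfloor\log_2a\rfloor}$.
\end{enumerate}
Moreover, $|P|<3^a$ unless $P$ is a giant.
\end{theorem}

The next statement is read off from the tables of primitive groups in \cite[Appendix B]{DM}; see also \cite{RD}.

\begin{theorem}\label{tables}
Let $P$ be a primitive group of degree $a\le37$ that has nonabelian socle and is not a giant. Then one of the following holds:
\begin{enumerate}
\item[(a)] $6\le a\le24$, $a-1$ is a prime power, and $P$ is $2$-transitive with socle $\PSL_2(a-1)$;
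\item[(b)] $a\in\{11,12,22,23,24\}$ and $P$ is $3$-transitive with a Mathieu group as its socle;
\item[(c)] $(a,P)$ is $(7,\PSL_3(2))$, $(11,\PSL_2(11))$, $(13,\PSL_3(3))$ or $(15,\PSL_4(2))$;
\item[(d)] $a=10$, $15$ or $21$, and $|P|$ is at most $120$, $2520$ or $120960$, respectively;
\item[(e)] $a\ge25$ and $|P|\le1451520$, or $a=31$ and $P=\PSL_5(2)$, of order $9999360$.
\end{enumerate}
In cases (a)--(c) we have $|P|\le2.6^a$.
\end{theorem}

The closest instance of the last inequality is $|M_{12}|=95040<2.6^{12}=95428.9\ldots$

\section{Building short permutant measures via selections}\label{Building}

An \textbf{orbital} is an orbit $E$ of $G$ on $Y\times X$. We regard it as a bipartite graph and set $E(y)=\{x:(y,x)\in E\}$. The number $|E(y)|\ge1$ does not depend on $y$ and is called the \textbf{degree} of $E$. For fixed $y$ the sets $E(y)$ partition $X$, so there are at most $n$ orbitals. Define
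\[
F_E(\varphi)(y)=\frac1{|E(y)|}\sum_{x\in E(y)}\varphi(x).
\]
Every equivariant linear map can be written uniquely as $F=\sum_Ec_EF_E$, and $\|F\|=\sum_E|c_E|$. Hence the vertices of the polytope of linear GENEOs are the operators $\pm F_E$.

\begin{definition}
A \textbf{selection} of $E$ is a map $h\colon Y\to X$ with $h(y)\in E(y)$ for all $y$. We denote by $s(E)$ the least value of $|\Orb(h)|$ over the selections $h$ of $E$.
\end{definition}

\begin{proposition}\label{prop:selection}
We have $\ell(\pm F_E)=s(E)$ for every orbital $E$, and $\ell(F)\le\sum_Es(E)$ for every linear GENEO $F$.
\end{proposition}

\begin{proof}
Let $\mu_E$ be the uniform probability measure on a smallest orbit of selections of $E$. The matrix of $F_{\mu_E}$ is invariant, vanishes outside $E$ and has row sums $1$, so $F_{\mu_E}=F_E$. Thus $\sum_Ec_E\mu_E$ represents $F=\sum_Ec_EF_E$ and has total variation at most $\|F\|$. This gives the upper bounds.

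Conversely, suppose that $F_\mu=F_E$ and $\|\mu\|\le1$. For every $y$,
\[
1=\mu\{h:h(y)\in E(y)\}\le\sum_{h:\,h(y)\in E(y)}|\mu(h)|\le\|\mu\|\le1.
\]
So every $h$ in the support of $\mu$ is a selection. The support is nonempty and invariant, and therefore has at least $s(E)$ elements. Finally, $\ell(-F_E)=\ell(F_E)$.
\end{proof}

\begin{es}\label{ex:five}
Let $X=Y$ consist of $r$ blocks of five points, with $G=\Sy_5\wr\Sy_r$ and $T=\id$. Let $E$ be the set of pairs of distinct points in a common block. Thus $F_E$ replaces each value by the mean of the other four values in its block. We claim that
\[
\ell(F_E)=20^r=20^{n/5}.
\]
A selection consists of a fixed-point-free self-map of each block. Let $f$ be such a map on five points, $L$ its centralizer in $\Sy_5$, and $z\ge2$ its number of periodic points. Then $|L|\le6$:
\begin{itemize}
\item If $z=5$, then $f$ has cycle type $(5)$ or $(2,3)$, and $|L|$ is $5$ or $6$.
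\item If $z=4$ and $x$ is the non-periodic point, then $L$ fixes the distinct points $x,f(x),f^2(x)$.
\item If $z=3$, the periodic points form a $3$-cycle, and $|L|\le3\cdot2$.
\item If $z=2$, the other three points cannot be split evenly between the trees attached to the two periodic points. So $L$ fixes both periodic points.
\end{itemize}
Hence every selection has at least $20^r$ images under $\Sy_5^r$. On the other hand, the $20^r$ permutations having cycle type $(2,3)$ on every block form an orbit of selections.
\end{es}

Orbitals, selections and balance make sense for any finite group acting on $X$ and $Y$, transitively on $Y$. Until the end of Section~\ref{Sharp} we allow actions that are not faithful.

Suppose that the actions are balanced. Let $E$ be an orbital and $N$ a normal subgroup of $G$. All $N$-orbits on $X$ and on $Y$ have the same size $a$. The actions of $G$ on the orbit sets $X/N$ and $Y/N$, of size $\bar n=n/a$, are again balanced, since the orbits of a normal subgroup $M$ on them correspond to the orbits of $MN$ on $X$ and $Y$. The \textbf{quotient}
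\[
\bar E=\{(A,B)\in Y/N\times X/N: E\cap(A\times B)\ne\emptyset\}
\]
is an orbital for these actions.

Fix $(A,B)\in\bar E$ and let $H\ge N$ be the subgroup of $G$ preserving both $A$ and $B$. Then $D=E\cap(A\times B)$ is an orbital of $H$ on $A\times B$. We call it the \textbf{layer} of $N$. It is a regular bipartite graph with $a$ vertices on each side.

\begin{lemma}\label{lem:glue}
Suppose that the layer has a selection $f$ whose $H$-orbit has size $q$ and whose image has size $i$. Then $E$ has a selection $h$ with $|\Orb(h)|\le s(\bar E)\,q^{\bar n}$ and $|\im h|\le i\bar n$.
\end{lemma}

\begin{proof}
For $(A',B')=(gA,gB)\in\bar E$, let $\mathcal F(A',B')=gH\cdot f$. This set of $q$ maps $A'\to B'$ does not depend on the choice of $g$. Let $\bar\Orb$ be a smallest orbit of selections of $\bar E$. Choose $\bar h\in\bar\Orb$ and, for each $A'\in Y/N$, choose $h|_{A'}\in\mathcal F(A',\bar h(A'))$. The resulting maps $h$ form a $G$-invariant set of $s(\bar E)q^{\bar n}$ selections of $E$, and each takes at most $i\bar n$ values.
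\end{proof}

\section{A sharp bound for balanced perception pairs}\label{Sharp}

Our main result says that Example~\ref{ex:five} is extremal.

\begin{theorem}\label{main}
Assume that the actions of $G$ on $X$ and $Y$ are balanced, and let $n=|X|$. Then
\[
s(E)\le20^{n/5}
\]
for every orbital $E$. Consequently, every vertex of the polytope of linear GENEOs has length at most $20^{n/5}$, and every linear GENEO has length at most $n\,20^{n/5}$. For each multiple $n$ of $5$, the bound for vertices is attained with $X=Y$ and $T=\id$.
\end{theorem}

By Proposition~\ref{prop:selection} and Example~\ref{ex:five}, only the displayed inequality remains to be proved. We set
\[
\theta=20^{1/5}=1.8205\ldots,\qquad\kappa(a)=\theta^{2a-1}/2^a.
\]
We will use the following inequalities for integers:
\begin{gather}
t\le\theta^{t-1}\quad(t\ge3),\qquad k!\le\theta^{2k^2/5-1}\quad(k\ge5),\label{eq:basic}\\
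a(a-1)\le\theta^a\quad(a\ge5),\qquad a(a-1)\le\theta^{a-1}\quad(a\ge8).\label{eq:crown}
\end{gather}
They follow by induction from their first cases $3<3.3$, $120<219$, $20=20$ and $56<66$.

We argue by induction on $n$, using Lemma~\ref{lem:glue}. A layer with $q\le\theta^{a-1}$ preserves the desired bound. Two kinds of layer need special care. The first is the complete layer with $a=2$, which doubles every point. To absorb it, we keep track of the size of the image in the next layer. The second is the complement of a perfect matching with $5\le a\le7$, for which we coordinate the choices made in different blocks.

\begin{definition}
A layer is \textbf{cheap} if it has a selection, with $H$-orbit of size $q$ and image of size $i$, such that $q\,t^i\le\theta^{ta-1}$ for both $t=1$ and $t=2$.
\end{definition}

Since $2^{4/5}<\theta<2$, either of the following conditions makes a layer cheap:
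\[
\text{(C1)}\quad q\le\theta^{a-1}\ \text{ and }\ i\le4a/5;\qquad\qquad\text{(C2)}\quad q\le\kappa(a).
\]
In what follows, $d$ denotes the degree of the layer $D$.

\begin{lemma}\label{lem:abelian}
If $N$ is an elementary abelian $p$-group and $d<a$, then the layer of $N$ is cheap.
\end{lemma}

\begin{proof}
The group $N$ induces regular groups on $A$ and on $B$. Hence $a=p^k$, and $B$ is an affine space of dimension $k$ over $\mathbb F_p$ on which $H$ acts by affine maps. Let $N_0$ be the kernel of $N$ on $A$, which is normal in $H$. The set $B'$ of $N_0$-orbits on $B$ is a quotient affine space, say of dimension $u$.

Fix $y_0\in A$. An $N$-equivariant map $\psi\colon A\to B'$ is determined by $\psi(y_0)$, and this value can be prescribed freely. The set $D(y_0)$ is a nonempty proper subset of $B$ and a union of $N_0$-orbits. So the number of equivariant maps $\psi$ with $\psi(y)\subseteq D(y)$ for all $y$ lies between $1$ and $p^u-1$.

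The projection $B\to B'$ has $p^{(k-u)(u+1)}$ affine right inverses $\sigma$. The maps $\sigma\psi$ form a nonempty $H$-invariant set of selections. Hence some selection has
\[
q\le(p^u-1)\,p^{(k-u)(u+1)}.
\]
For $a\le9$, maximizing over $1\le u\le k$ gives the following values.
\[
\begin{array}{c|ccccccc}
a&2&3&4&5&7&8&9\\\hline
\text{bound on }q&1&2&4&4&6&24&18\\
\lfloor\kappa(a)\rfloor&1&2&4&6&18&31&51
\end{array}
\]
For $a\ge11$ we have $q<p^{k+u(k-u)}\le a^{1+(\log_2a)/4}$. At $a=11$ the last expression is less than $88$, while $\kappa(11)>142$. Its logarithmic derivative is $(1+\frac12\log_2a)/a<1/2$ for $a\ge11$, while that of $\kappa$ is $\ln(\theta^2/2)>1/2$. So (C2) holds in all cases.
\end{proof}

For nonabelian $N$ we need a bound on the group induced on $B$.

\begin{lemma}\label{lem:order}
Let $P$ be a permutation group on a set $B$ of size $a$. Suppose that $P$ has a transitive normal subgroup $M$ that is a direct power of a nonabelian simple group $S$. If $|P|>\theta^{a-1}$, then $P$ is a giant or is as in Theorem~\ref{tables}(a)--(c).
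\end{lemma}

\begin{proof}
\emph{Step 1: $P$ is primitive.} Then $P$ has nonabelian socle. If $a\le37$, cases (d) and (e) of Theorem~\ref{tables} are excluded by
\[
\theta^9>219,\quad\theta^{14}>4394,\quad\theta^{20}=160000,\quad\theta^{24}>1.7\cdot10^6,\quad\theta^{30}=6.4\cdot10^7.
\]
If $a\ge38$, then $a^{1+\lfloor\log_2a\rfloor}\le\theta^{a-1}$. So $P$ is as in Theorem~\ref{maroti}(i), with $k\ge5$ because its socle is nonabelian. Suppose that $P$ is not a giant. If $r=1$, then $a\ge\binom k2\ge2k^2/5$, and \eqref{eq:basic} gives $|P|\le\theta^{a-1}$. If $r\ge2$, then $rk^2\le2k^r\le2a$ and $r!\le\theta^{5^{r-1}}\le\theta^{a/5}$. Hence $|P|\le(k!)^rr!\le\theta^{a-r}$. Both conclusions contradict the hypothesis.

\emph{Step 2: primitive quotients.} In general, $M$ is a direct product of minimal normal subgroups of $P$. Choose $M_1,\dots,M_j$ among them with transitive product and with $j$ as small as possible.

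For each $i$, the orbits of $\prod_{l\ne i}M_l$ form a $P$-invariant partition of $B$ with more than one part. Coarsen it to an invariant partition $B_i$, with $a_i>1$ parts, on which $P$ induces a primitive group $P_i$. The groups $M_l$ with $l\ne i$ act trivially on $B_i$. Hence $M_i$ acts transitively on $B_i$, and faithfully because it is a minimal normal subgroup. In particular $a_i\ge5$.

It follows that $M_1\cdots M_j$ is transitive on $B_1\times\dots\times B_j$. So the natural map from $B$ to this product is onto, with fibers of a common size $t$. Thus $a=tb$, where $b=a_1\cdots a_j$. The kernel of the action of $P$ on the product meets each $M_i$ trivially. It therefore centralizes the transitive group $M_1\cdots M_j$ and is semiregular. Since it preserves each fiber, its order is at most $t$. We obtain
\[
|P|\le t\,|P_1|\cdots|P_j|.
\]
Since $t\le\theta^{b(t-1)}$, the hypothesis gives
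\begin{equation}\label{eq:product}
|P_1|\cdots|P_j|>\theta^{b-1}.
\end{equation}

\emph{Step 3: $j=1$.} Suppose that $j\ge2$, and let $k=\min_ia_i\ge5$. The group $S$ embeds in $\Sy_k$. If $P_i$ is a giant, then $S\cong\Al_{a_i}$, so $a_i=k$ and $|P_i|\le k!$. Otherwise $|P_i|<3^{a_i}<\theta^{2a_i}$. In both cases $|P_i|\le\theta^{2ka_i/5}$. Now $ka_i\le b/5^{j-2}$ for each $i$, so $\sum_ika_i\le2b$. Hence $\prod_i|P_i|\le\theta^{4b/5}\le\theta^{b-1}$, contradicting \eqref{eq:product}.

\emph{Step 4: $t=1$.} By \eqref{eq:product} and Step 1, $P_1$ is a giant or is as in Theorem~\ref{tables}(a)--(c). Suppose that $t\ge2$.

If $P_1$ is not a giant, then $b\ge6$ and $|P|\le t\cdot2.6^b\le\theta^{tb-1}$. Indeed, $2\cdot2.6^6<618<\theta^{11}$, and the inequality persists when $b$ or $t$ increases.

If $P_1$ is a giant, then $M_1\cong\Al_b$, and the stabilizer $\Al_{b-1}$ of a fiber is transitive on its $t$ points. A proper subgroup of $\Al_{b-1}$ has index at least $b-2$. So $t\ge b-2\ge3$, which gives $b\le5t/3$. By \eqref{eq:basic},
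\[
|P|\le t\cdot b!\le\theta^{t-1}\theta^{2a/3}\le\theta^{a-1},
\]
since $t\le a/5$.

Both cases contradict the hypothesis. Thus $t=1$, the group $P=P_1$ is primitive, and Step 1 applies.
\end{proof}

\begin{lemma}\label{lem:nonabelian}
Let $N$ be a direct power of a nonabelian simple group, and suppose that $d<a$. Then the layer of $N$ is cheap, except possibly when $d=a-1$ and $a\in\{5,6,7\}$.
\end{lemma}

\begin{proof}
Since $N$ is perfect and $a>1$, we have $a\ge5$. If $d=1$, the selection is unique and (C2) holds.

Suppose that $d=a-1$. Each ordered pair $(x_1,x_2)$ of distinct points of $B$ defines a selection, which sends $y$ to $x_1$ if $x_1\in D(y)$ and to $x_2$ otherwise. Here $q\le a(a-1)$ and $i\le2$. By \eqref{eq:crown}, (C1) holds for $a\ge8$.

From now on let $2\le d\le a-2$, and let $P$ be the group induced by $H$ on $B$. By K\H{o}nig's theorem, the regular bipartite graph $D$ contains two disjoint perfect matchings. They assign to each $y\in A$ a pair of points of $D(y)$. These pairs are the edges of a disjoint union of cycles on $B$, each of length at least $2$. The edges of a cycle of length $l$ can be covered by $\lceil l/2\rceil\le2l/3$ vertices. So some $Z\subseteq B$ with $|Z|\le2a/3$ meets every $D(y)$.

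Order $Z$ and let $f(y)$ be the first point of $Z\cap D(y)$. Since $f(y)$ depends only on the set $D(y)$, the kernel of $H$ on $B$ fixes $f$. Thus $q\le|P|$, and (C1) holds if $|P|\le\theta^{a-1}$.

Otherwise Lemma~\ref{lem:order} applies, and $P$ is $2$-transitive. Each pair of points of $B$ then lies in $D(y)$ for the same number $\lambda>0$ of elements $y$, and double counting gives
\begin{equation}\label{eq:design}
\lambda(a-1)=d(d-1).
\end{equation}
If $a-1$ were a prime power, it would divide $d$ or $d-1$, which is impossible. This excludes case (a).

Suppose that $P$ is $3$-transitive. We use the argument of Fisher's inequality. Each triple of points lies in $D(y)$ for $\lambda'=\lambda(d-2)/(a-2)<\lambda$ elements $y$. Fix $x_0\in B$, and let $W$ be the $(a-1)\times d$ incidence matrix between $B\setminus\{x_0\}$ and the elements $y$ with $x_0\in D(y)$. Then $WW^{\mathsf T}=(\lambda-\lambda')I+\lambda'J$, where $J$ is the all-ones matrix. This matrix is positive definite, so $d\ge a-1$, a contradiction. This excludes the giants and case (b).

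In case (c), equation \eqref{eq:design} leaves two values of $d$ for each $a$. If $(a,d)=(7,3)$, the sets $D(y)$ are the lines of the Fano plane. Choose a line and a point on it. Send that line to the chosen point, and every other line to its intersection with the chosen line. Then $q\le21<\theta^6$ and $i\le3$, so (C1) holds.

For the remaining values, we use a subgroup $L\le P$ such that $d$ is not a sum of divisors of $|L|$ greater than $1$, repetitions allowed. The stabilizer in $L$ of each set $D(y)$ then fixes a point of that set. Choose such a point for one set in each $L$-orbit of sets, and transport the choice by $L$. This gives a selection fixed by the preimage of $L$ in $H$, so $q\le|P:L|$. The following choices satisfy (C2).
\[
\begin{array}{c|c|c|c|c|c}
a&d&|P|&|L|&|P:L|&\lfloor\kappa(a)\rfloor\\\hline
7&4&168&21&8&18\\
11&5,\ 6&660&11&60&142\\
13&4&5616&27&208&390\\
13&9&5616&16&351&390\\
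15&7&20160&64&315&1072\\
15&8&20160&21&960&1072
\end{array}
\]
In each row, $L$ is a Sylow subgroup or the normalizer of a Sylow $7$-subgroup in $\PSL_3(2)\le\PSL_4(2)$.
\end{proof}

We now combine the layers. For an orbital $E$, consider the normal subgroup
\[
R(E)=\{g\in G: gE(y)=E(y)\text{ for all }y\in Y\}.
\]
We say that $E$ is \textbf{reduced} if $R(E)$ acts trivially on both $X$ and $Y$.

\begin{proposition}\label{prop:reduced}
Let $E$ be a reduced orbital for balanced actions on $n$ points. Assume that the inequality of Theorem~\ref{main} holds for all balanced actions on fewer points. Then $E$ has a selection $h$ such that
\[
|\Orb(h)|\;t^{|\im h|}\le\theta^{tn}\qquad\text{for }t=1,2.
\]
\end{proposition}

\begin{proof}
The case $n=1$ is clear, so let $n>1$. Replace $G$ by the group it induces on the disjoint union of $X$ and $Y$, and let $N$ be a minimal normal subgroup. Then $a\ge2$, so $s(\bar E)\le\theta^{\bar n}$ by assumption. Moreover $d<a$. Otherwise every $E(y)$ would be a union of $N$-orbits, and $N$ would lie in $R(E)=1$.

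If the layer is cheap, Lemma~\ref{lem:glue} gives a selection with
\[
|\Orb(h)|\,t^{|\im h|}\le\theta^{\bar n}(q\,t^i)^{\bar n}\le\theta^{ta\bar n}=\theta^{tn}.
\]
By Lemmas~\ref{lem:abelian} and~\ref{lem:nonabelian}, we may therefore assume that $N$ is nonabelian, $a\in\{5,6,7\}$ and $d=a-1$.

On each of its orbits, $N$ induces a perfect transitive group. This group is primitive, since $5$ and $7$ are prime and imprimitive groups of degree $6$ are solvable. It does not have prime order, so distinct points of an orbit have distinct stabilizers in $N$.

For $(A,B)\in\bar E$, the complement of $E$ in $A\times B$ is an $N$-invariant perfect matching, and matched points have equal stabilizers. Hence $A$ and $B$ have the same set of $a$ point stabilizers, and
\[
(y,x)\in E\iff N_y\ne N_x\qquad(y\in A,\ x\in B).
\]
It follows that all orbits in a connected component $C$ of the bipartite graph $\bar E$ share one set $\Omega_C$ of $a$ stabilizers.

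Choose $\bar h$ in a fixed smallest orbit of selections of $\bar E$. For each component $C$, choose an ordered pair $(U_C,V_C)$ of distinct members of $\Omega_C$. If $y\in A$ and $A$ belongs to $C$, let $h(y)$ be the point of $\bar h(A)$ whose stabilizer is $U_C$ if $N_y\ne U_C$, and $V_C$ otherwise. Then $h$ is a selection of $E$.

The set of all maps obtained in this way is $G$-invariant, because $G$ permutes the components and $gN_yg^{-1}=N_{gy}$. If $\gamma$ is the number of components, \eqref{eq:crown} gives
\[
|\Orb(h)|\le s(\bar E)\,(a(a-1))^\gamma\le s(\bar E)\,\theta^{a\gamma}.
\]
If $\bar E$ has degree $1$, then $s(\bar E)=1$ and $\gamma=\bar n$. Otherwise $\gamma\le\bar n/2$, and the bound is at most $\theta^{\bar n+n/2}$. In both cases $|\Orb(h)|\le\theta^n$. Finally, $|\im h|\le2\bar n\le2n/5$, so $2^{|\im h|}\le\theta^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
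We use induction on $n$. Let $R=R(E)$, let $t$ be the size of its orbits, and let $E'$ be the quotient of $E$ by $R$, on $n'=n/t$ points. For $g\in R$ we have $E(gy)=gE(y)=E(y)$. Therefore $E$ is the union of the products $A\times B$ with $(A,B)\in E'$. It follows that $R(E')=R$, so $E'$ is reduced.

Take a selection $h'$ of $E'$ and choose one point in each orbit belonging to $\im h'$. Sending each $y\in A$ to the point chosen in $h'(A)$ gives a selection of $E$. As $h'$ runs through its orbit and the chosen points vary, we obtain a $G$-invariant set of selections. Hence
\[
s(E)\le|\Orb(h')|\;t^{|\im h'|}.
\]
If $t\le2$, Proposition~\ref{prop:reduced} provides an $h'$ for which the right-hand side is at most $\theta^{tn'}=\theta^n$. If $t\ge3$, the induction hypothesis and \eqref{eq:basic} give $s(E)\le\theta^{n'}t^{n'}\le\theta^{tn'}=\theta^n$.
\end{proof}

\section{Permutant measures supported on bijections}\label{Bijections}

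In this section $X=Y$ and $T=\id$. Let $\ell_\bij(F)$ be defined like $\ell(F)$, using only measures supported on $\Aut(X)$, as in \cite{BBBFQ}. Every orbital is a regular bipartite graph, so it has a bijective selection. Proposition~\ref{prop:selection} holds for $\ell_\bij$ and bijective selections, with the same proof.

Let $\Lambda(n)$ and $\Lambda_\bij(n)$ be the maxima of $\ell(F)$ and $\ell_\bij(F)$ over all transitive groups on at most $n$ points and all their linear GENEOs.

\begin{theorem}\label{thm:bij}
As $n\to\infty$,
\[
\Lambda(n)^{1/n}\longrightarrow20^{1/5},\qquad\qquad\Lambda_\bij(n)^{1/n}\sim\frac{n}{e^2\ln n}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives $20^{\lfloor n/5\rfloor}\le\Lambda(n)\le n\,20^{n/5}$, which proves the first statement. Put $w(n)=\ln n-\ln\ln n-2$. We must show that $\ln\Lambda_\bij(n)=n(w(n)+o(1))$.

\emph{Lower bound.} Arrange $r=\lfloor\ln n\rfloor$ blocks of size $k=\lfloor n/r\rfloor$ in a cycle, and let $G=\Sy_k\wr C_r$. Let $E$ join each point to all points of the next block. A bijective selection maps each block onto the next one. So an element of $\Sy_k^r$ that commutes with it is determined by its restriction to one block. Hence $\ell_\bij(F_E)\ge(k!)^{r-1}$, and Stirling's formula gives
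\[
\ln\bigl((k!)^{r-1}\bigr)=n\Bigl(1-\frac1r\Bigr)(\ln n-\ln r-1)+o(n)=n(w(n)+o(1)).
\]

\emph{Upper bound.} There are at most $n$ orbitals, and $nw(n)$ is eventually increasing and unbounded. So it suffices to find, for each orbital $E$ on exactly $n$ points, a bijective selection with $\ln|\Orb(h)|\le n(w(n)+o(1))$. We may assume that $n$ is large and that $|G|>n^{0.9n}$, since $|\Orb(h)|\le|G|$.

Take a system of $r\ge1$ minimal blocks of size $k\ge2$. Then $G\le P\wr\Sy_r$, where $P$ is the primitive group induced on a block. Since $r!\le n^{n/2}$, we have $|P|^r>n^{0.4n}$. By Theorem~\ref{maroti}, $P$ is a giant. Moreover $k>n^{0.4}$, so $r<n^{0.6}$ and $r!=e^{o(n)}$.

The kernel of the action on the blocks is therefore nontrivial, and it induces at least $\Al_k$ on each block. Its intersection with $\Al_k^r$ contains its derived subgroup, and so projects onto every factor. By Scott's lemma \cite{Sc}, such a subgroup is a direct product of diagonal copies of $\Al_k$, supported on the parts of a partition of the set of blocks. By transitivity, these parts have equal size. If that size were at least $2$, we would have $|G|\le2^rr!\,(k!)^{r/2}\le n^{n/2}e^{o(n)}$, a contradiction. Thus $\Al_k^r\le G$, and there are three possibilities for $E$.

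If $E$ is the diagonal, take $h=\id$.

If $E$ consists of the pairs of distinct points in a common block, take on each block a derangement made of transpositions and at most one $3$-cycle. There are at most $k^{r(k+3)/2}\le n^{n/2}e^{o(n)}$ such selections, and they form an invariant set.

Otherwise $E$ is a union of products of two distinct blocks. Choose a bijective selection $\bar h$ of the induced orbital on blocks. Label each block by $\{1,\dots,k\}$ and put $h(A,u)=(\bar h(A),u)$. This map commutes with a diagonal copy of $\Sy_k$ in $\Sy_k\wr\Sy_r$, so $|\Orb(h)|\le r!\,(k!)^{r-1}$. Therefore
\[
\frac1n\ln|\Orb(h)|\le\Bigl(1-\frac1r\Bigr)(\ln n-\ln r-1)+o(1).
\]
For $r\le\sqrt{\ln n}$, the right-hand side is at most $\ln n-\sqrt{\ln n}+o(1)\le w(n)$. For larger $r$, it equals $\ln n-1-(\ln r+(\ln n)/r)+o(1)$. We conclude by the inequality $\ln r+(\ln n)/r\ge\ln\ln n+1$.
\end{proof}

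\section{Linear GENEOs between arbitrary perception pairs}\label{General}

We now drop the balance assumption. Let $\Lambda(m,n)$ be the largest length of a linear GENEO with $|Y|\le m$ and $|X|\le n$.

\begin{theorem}\label{thm:general}
We have $\Lambda(m,n)\le2\binom{m+n-1}{m}$. Moreover, put $\nu=\min(m,n)$, and let $\rho=n/m$ if $m\le n$ and $\rho=\min(m/n,n)$ if $m\ge n$. Then
\[
(\rho/40)^\nu\le\Lambda(m,n)\le(11\rho)^\nu.
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $|Y|=m$ and $|X|=n$. Consider first an invariant nonnegative matrix $(b_{yx})$ with row sums $1$. Let $\xi=(\xi_x)_{x\in X}$ be independent exponential random variables of mean $1$. Let $h_\xi(y)$ be the point minimizing $\xi_x/b_{yx}$ among those with $b_{yx}>0$. Almost surely all minimizers are unique, and $h_\xi(y)=x$ with probability $b_{yx}$. Also $g\cdot h_\xi=h_{\xi g^{-1}}$. So the law of $h_\xi$ is a permutant probability measure representing the matrix.

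We claim that a map $h$ in its support is determined by the numbers $|h^{-1}(x)|$. Suppose that distinct maps $h,h'$ in the support have the same fiber sizes. Take a positive vector $\xi$ with unique minimizers and $h=h_\xi$. Then
\[
\prod_y\frac{\xi_{h(y)}}{b_{y,h(y)}}<\prod_y\frac{\xi_{h'(y)}}{b_{y,h'(y)}}.
\]
The products of the numerators are equal, so $\prod_yb_{y,h(y)}>\prod_yb_{y,h'(y)}$. Exchanging $h$ and $h'$ gives the opposite inequality, a contradiction. Hence the support has at most $\binom{m+n-1}{m}$ elements, this being the number of $n$-tuples of nonnegative integers with sum $m$.

For a general $F$, the positive and negative parts of its matrix are invariant. They have constant row sums $\beta^+$ and $\beta^-$, with $\beta^++\beta^-=\|F\|$. Apply the construction to each nonzero part after normalizing it, and combine the two laws with weights $\beta^+$ and $-\beta^-$. This gives $\ell(F)\le2\binom{m+n-1}{m}$, a bound that is monotone in $m$ and $n$.

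For $m\le n^2$, this bound is at most $2\binom{m+n}{\nu}\le2(2e\rho)^\nu\le(11\rho)^\nu$. For $m>n^2$, Proposition~\ref{prop:selection} gives $\ell(F)\le n|G|\le n\cdot n!\le(11n)^n$.

\emph{Lower bound for $m\le n$.} Put $k=\lfloor n/m\rfloor\ge\rho/2$. Let $|Y|=m$, $X=Y\times\{1,\dots,k\}$ and $G=\Sy_k\wr\Sy_m$. Let $E$ consist of the pairs $(y,(y,u))$, so that $F_E$ is average pooling. Its $k^m$ selections form a single orbit, and $\ell(F_E)=k^m$.

\emph{Lower bound for $m\ge n$.} By monotonicity we may assume that $m\le n^2$. Put $r=\lceil n^2/m\rceil\le n$ and $k=\lfloor n/r\rfloor\ge\rho/4$. If $k=1$, the claim is trivial. Otherwise let $X$ and $Y$ be the sets of vertices and edges of $r$ disjoint complete graphs on $k$ vertices, with $G=\Sy_k\wr\Sy_r$. Then $|X|\le n$ and $|Y|\le rk^2\le n^2/r\le m$.

Let $E$ be the incidence relation. A selection orients every edge, and thus gives a tournament on each block. By Dixon's theorem \cite{Di}, a tournament on $k$ vertices has at most $3^{(k-1)/2}$ automorphisms. Hence
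\[
\ell(F_E)\ge\bigl(k!\,3^{-(k-1)/2}\bigr)^r\ge(k/5)^{kr}\ge(k/10)^n\ge(\rho/40)^n,
\]
where the third inequality uses $n-r<kr\le n$ and $k^r\le2^n$.
\end{proof}

\begin{rem}
The exponential growth comes from the condition $\|\mu\|\le1$, through which a measure certifies non-expansiveness. Without it, $mn^2$ maps always suffice. Indeed, let $c_z$ be the constant map with value $z$, and let $h_{z,y,x}$ agree with $c_z$ except that it sends $y$ to $x$. If $\beta$ is the common row sum of $(b_{yx})$, then
\[
\mu=\frac1n\sum_{z\in X}\Bigl(\beta\,\delta_{c_z}+\sum_{y,x}b_{yx}\,\bigl(\delta_{h_{z,y,x}}-\delta_{c_z}\bigr)\Bigr)
\]
is a permutant measure with $F_\mu=F$ and $\|\mu\|\le(2m+1)\|F\|$. Our lower bounds concern the representation, and not the cost of evaluating $F$ from its matrix.
\end{rem}

\section{Conclusions}\label{Conclusions}

We have determined the exponential rate of the number of terms needed to represent linear GENEOs between balanced perception pairs. The rate is $20^{1/5}$ per point, and it is attained by leave-one-out averaging on blocks of five. Measures on bijections admit no exponential bound, so generalized permutant measures can be far shorter even when the two perception pairs coincide.

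Without balance, our results locate the worst case only up to a factor exponential in $\min(m,n)$. In particular, they give $20^{\lfloor n/5\rfloor}\le\Lambda(n,n)\le\binom{2n}{n}$, and we do not know whether $20^{1/5}$ is the correct rate there. We also leave open whether the factor $n$ in Theorem~\ref{main} can be replaced by a constant.

\end{document}
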